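# Minimax and Rank-Adaptive Shrinkage Priors for a Normal Mean Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda and Komaki (2017) made one prior respond to several kinds of structure by multiplying the singular value shrinkage prior by further factors. We study this problem for a normal mean tensor with at least three entries and known variance. We first show that multiplication is not enough. For $n\times n\times n$ tensors, every locally integrable product of mode-wise singular value shrinkage priors has quadratic risk above $n^2$ at some rank-one tensors, although the minimax risk over these tensors is of order $n$. We then construct a superharmonic prior whose generalized Bayes estimator is admissible and dominates the maximum likelihood estimator. This one estimator attains the minimax risk, up to a factor depending only on the order of the tensor, over every class defined by the multilinear rank and the numbers of nonzero slices. No condition on signal strength is needed. The Bayesian predictive density is minimax and satisfies a corresponding upper bound. The proof rests on the fact that tensors of fixed multilinear rank form a minimal submanifold. In multivariate regression with a full-rank design and known error covariance, the estimator dominates least squares while adapting to rank, predictor sparsity and response sparsity at once.

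## 1 Introduction

Let $Y\in\mathbb R^{n_1\times\cdots\times n_d}$ be a tensor of order $d\ge2$ with independent normal entries of variance one and unknown mean $\theta$. Put $D=n_1\cdots n_d$ and assume $D\ge3$. The loss is $\|\hat\theta-\theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. The maximum likelihood estimator $Y$ is minimax, with constant risk $D$. We write $\theta_{(j)}$ for the $n_j\times(D/n_j)$ unfolding along mode $j$. The ranks of the $d$ unfoldings form the multilinear rank of $\theta$.

For an $n\times m$ mean matrix $M$ with $n>m+1$, Matsuda and Komaki (2015) introduced the prior
$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-m-1)/2},$$
a Bayesian counterpart of the estimator of Efron and Morris (1972). It is superharmonic, so it yields a minimax estimator, and it favors matrices of low rank. Matsuda and Komaki (2017) multiplied it by $\|M\|^{-\gamma}$ or by $\prod_j\|M_{\cdot j}\|^{-\gamma_j}$ and obtained second-order improvements. The latter factor is aimed at variable selection in multivariate regression. Matsuda, Komaki and Strawderman (2023) proved minimaxity of these products for restricted dimensions and asked about their admissibility.

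The question behind this work is whether one prior can exploit several structures fully and still dominate $Y$. Tensors pose it sharply, because each mode has its own rank and its own set of nonzero slices. The multiplicative approach suggests
$$\pi(\theta)=f(\theta)\prod_{j=1}^d\det(\theta_{(j)}\theta_{(j)}^\top)^{-a_j/2},\tag{1}$$
where $a_j\ge0$ and $f$ is a scalar or slice-wise shrinkage factor. We show that no choice of exponents works: the risk exceeds $D/\max_jn_j$ at some rank-one tensors (Theorem 1).

We therefore take a different route. Consider the tensors with multilinear rank at most $r=(r_1,\dots,r_d)$ and at most $s_j$ nonzero slices in mode $j$, and put
$$k(s,r)=\prod_jr_j+\sum_jr_j(s_j-r_j),\qquad \ell(s)=\sum_js_j\log\frac{en_j}{s_j}.\tag{2}$$
We construct one prior whose generalized Bayes estimator is admissible, has risk below $D$ everywhere, and satisfies
$$\mathrm E_\theta\|\hat\theta-\theta\|^2\le 8\|\theta-A\|^2+90\,k(s,r)\log(ed)+180\,\ell(s)+170\tag{3}$$
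for every $\theta$ and every nonzero tensor $A$, where $r$ and $s$ are the multilinear rank and slice counts of $A$ (Theorem 3). For fixed $d$, the rate $k+\ell$ cannot be improved. The prior is a mixture of Stein priors $\|\theta-A\|^{2-D}$ whose centers $A$ are spread over the low-rank varieties by surface measure. Inequality (3) is a case of a general result on shrinkage toward minimal varieties (Theorem 2).

The rate in (3) is not new. Rates of this form were obtained by Zhang and Xia (2018) and Zhang and Han (2019) for tensors under conditions on signal strength, and by Ma, Ma and Sun (2020) for two-way sparse reduced-rank regression. Suzuki (2015) gave rank-adaptive Bayes estimators for the CP format with additional logarithmic factors. Gerard and Hoff (2017) tuned mode-wise singular value shrinkage by an unbiased risk estimate. To our knowledge, none of these procedures is known to dominate $Y$ or to be admissible.

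Mixing Stein priors over several targets is due to George (1986), and Bhagwat, Strawderman and George (2026) developed proper Bayes versions. Our use of complexity weights follows Birgé and Massart (2001) and Leung and Barron (2006). The new difficulty is that the targets are curved, singular and unbounded. We control them by a monotonicity formula from minimal surface theory.

Section 2 collects risk formulas and the geometric inequality. Section 3 treats the product priors (1). Section 4 proves the general result, and Section 5 applies it to tensors and to multivariate linear regression.

## 2 Risk formulas and minimal varieties

In this section and in Section 4, $\theta$ is regarded as a vector in $\mathbb R^D$.

### 2.1 Estimation

Let $Y\sim\mathrm N_D(\theta,\tau I)$, and let $m_\tau$ be the marginal density under a prior $\pi$. The generalized Bayes estimator is $y+\tau\nabla\log m_\tau(y)$. We denote its quadratic risk by $R_\tau(\theta,\pi)$ and write $R=R_1$.

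**Lemma 1.** *Assume that $m_\tau$ is finite and $\nabla\log m_\tau$ is bounded.*

*(i) (Stein, 1981) If $m_\tau$ is superharmonic and not constant, then $R_\tau(\theta,\pi)<D\tau$ for every $\theta$.*

*(ii) (Brown, 1971) Let $\tau=1$, and let $\bar m(r)$ be the average of $m_1$ over the sphere $\|y\|=r$. If $\int_1^\infty r^{1-D}\bar m(r)^{-1}\mathrm dr=\infty$, then the generalized Bayes estimator is admissible.*

We also need the risk of a homogeneous prior at the origin.

**Lemma 2.** *If a nonzero prior density $\pi$ on $\mathbb R^D$ is locally integrable and positively homogeneous of degree $-\alpha$, then $R(0,\pi)=D-\alpha$.*

*Proof.* By homogeneity, $\int\pi(\theta)e^{-\|y-t\theta\|^2/2}\mathrm d\theta$ is proportional to $t^{\alpha-D}$. Differentiating at $t=1$ gives
$$\operatorname{tr}\operatorname{Cov}(\theta\mid y)+\|\hat\theta(y)\|^2-\langle y,\hat\theta(y)\rangle=D-\alpha .$$
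This identity shows that $\hat\theta$ and its Jacobian $\operatorname{Cov}(\theta\mid y)$ grow at most polynomially. By Stein's lemma, the first and third terms cancel in expectation under $Y\sim\mathrm N_D(0,I)$. □

### 2.2 Prediction

We predict an independent $\widetilde Y\sim\mathrm N_D(\theta,NI)$ from $Y\sim\mathrm N_D(\theta,I)$, where $N\ge1$. Up to scale, this is prediction of one new observation from $N$ observations. Let $R_{\rm KL}(\theta,\pi)$ be the Kullback–Leibler risk of the Bayesian predictive density. Its minimax value is $(D/2)\log(1+1/N)$. If the marginal densities are finite, then
$$R_{\rm KL}(\theta,\pi)=\frac12\int_{N/(N+1)}^1\frac{R_\tau(\theta,\pi)}{\tau^2}\,\mathrm d\tau\tag{4}$$
(George, Liang and Xu, 2006; Brown, George and Xu, 2008).

### 2.3 Minimal varieties

Let $\mathcal M\subset\mathbb R^D$ be a smooth embedded $k$-dimensional submanifold with surface measure $\nu$ and closure $V$. Let $P_A$ be the orthogonal projection onto its tangent space at $A$. For a vector field $\mathcal X$ on $\mathbb R^D$, put $\operatorname{div}_{\mathcal M}\mathcal X(A)=\operatorname{tr}(P_A\nabla\mathcal X(A))$. Define
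$$F(y,t)=(2\pi t)^{-k/2}\int e^{-\|y-A\|^2/(2t)}\,\nu(\mathrm dA),\qquad \Theta=\sup_{t>0}F(0,t).$$
We call $V$ a *minimal variety* of dimension $k$ and density $\Theta$ if $\Theta<\infty$ and
$$\int\operatorname{div}_{\mathcal M}\mathcal X\,\mathrm d\nu=0\tag{5}$$
for every smooth compactly supported $\mathcal X$ on $\mathbb R^D$. Affine subspaces are examples with $\Theta=1$. This includes single points, for which $\nu$ is the unit mass.

The next lemma is a Gaussian form of known monotonicity formulas (Huisken, 1990; Brendle and Hung, 2017; Zhu, 2018). We include the short proof.

**Lemma 3.** *For a minimal variety $V$, every $y\in\mathbb R^D$ and every $t>0$,*
$$\exp\left(-\frac{\operatorname{dist}(y,V)^2}{2t}\right)\le F(y,t)\le\Theta.\tag{6}$$

*Proof.* Since $\Theta<\infty$, the measure $\nu$ has polynomial growth, so (5) extends to fields with Gaussian decay. Put $z=A-y$ and $w=e^{-\|z\|^2/(2t)}$. Let $\mathrm E'$ denote expectation under the probability measure proportional to $w\,\mathrm d\nu$. Applying (5) to $w$ times a constant vector, and to $wz$, gives
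$$\mathrm E'[P_Az]=0,\qquad \mathrm E'\|P_Az\|^2=kt .$$
Therefore
$$\nabla_y\log F=\frac{\mathrm E'[(I-P_A)z]}{t},\qquad \partial_t\log F=\frac{\mathrm E'\|(I-P_A)z\|^2}{2t^2}\ge\frac12\|\nabla_y\log F\|^2 .$$
Along a path $y(t)$, it follows that $\frac{\mathrm d}{\mathrm dt}\log F(y(t),t)\ge-\|\dot y\|^2/2$. Taking a straight path, we find for $t_0<t_1$ that
$$F(y_1,t_1)\ge F(y_0,t_0)\exp\left(-\frac{\|y_1-y_0\|^2}{2(t_1-t_0)}\right).$$
For the upper bound in (6), take $y_1=0$ and let $t_1\to\infty$. For the lower bound, take $y_0\in\mathcal M$ and let $t_0\to0$, using $\liminf_{t_0\to0}F(y_0,t_0)\ge1$. Then take the supremum over $y_0$. □

In particular, $\Theta\ge1$. Both bounds in (6) remain valid near the singular points of $V$, which is what makes them useful for low-rank models.

## 3 Products of singular value shrinkage priors

Here we show that the priors (1) cannot adapt even to rank one. We assume $n_j\ge2$ for all $j$. We also take $a_j=0$ when $n_j^2>D$, since the corresponding determinant then vanishes identically.

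**Theorem 1.** *In (1), let $a_j\ge0$. Let $f\ge0$ be positively homogeneous of degree $-\gamma\le0$, and continuous and positive at a rank-one tensor $E$. If $\pi$ is locally integrable, then*
$$\liminf_{\lambda\to\infty}R(\lambda E,\pi)\ge D-\sum_ja_j(n_j-1)>\frac{D}{\max_jn_j}.$$

*Proof.* Integrability at the origin requires $\gamma+\sum_ja_jn_j<D$. This gives the second inequality.

For the first, normalize $E$ and choose orthonormal bases in which $E=e_1\otimes\cdots\otimes e_1$. Let $\mathcal T$ be spanned by the basis tensors with at most one index different from 1, and let $\mathcal N=\mathcal T^\perp$. Write $x\in\mathcal T$ as $(x_0,x_1,\dots,x_d)$, where $x_0\in\mathbb R$ and $x_j\perp e_1$ in $\mathbb R^{n_j}$. For $w\in\mathcal N$, define
$$\Psi(x,w)=\Big(\bigotimes_j\exp(x_je_1^\top-e_1x_j^\top)\Big)\{(1+x_0)E+w\}.$$
The differential of $\Psi$ at zero is the identity. On a small ball $\|x+w\|<\varepsilon$, the map is therefore a diffeomorphism, and both its Jacobian and $\|\Psi(x,w)-E\|/\|x+w\|$ lie in $[1/2,2]$. Put $\Psi_\lambda(x,w)=\lambda\Psi(x/\lambda,w/\lambda)$. As $\lambda\to\infty$, we have $\Psi_\lambda(x,w)-\lambda E\to x+w$, and the Jacobian tends to one.

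The determinants in (1) are invariant under mode-wise rotations, so we may evaluate them at $(\lambda+x_0)E+w$. The $j$th unfolding of this tensor has first column $(\lambda+x_0,0,\dots,0)^\top$. Let $W_j=W_j(w)$ be what remains after deleting its first row and first column. The $j$th determinant equals $\det(W_jW_j^\top)$ times the squared distance of the first row from the span of the other rows. This squared distance lies between $(\lambda+x_0)^2$ and $(\lambda+x_0)^2+\|w\|^2$. Hence
$$\lambda^{\gamma+\sum_ja_j}\pi(\Psi_\lambda(x,w))\to f(E)\pi_0(w),\qquad \pi_0(w)=\prod_j\det(W_jW_j^\top)^{-a_j/2}.$$
After decreasing $\varepsilon$, the left side lies between fixed positive multiples of $\pi_0(w)$ whenever $\|x+w\|<\varepsilon\lambda$. Thus $\pi_0$ is locally integrable on $\mathcal N$. It is homogeneous of degree $-\alpha$, where $\alpha=\sum_ja_j(n_j-1)$.

Fix $z$ and consider the posterior given $y=\lambda E+z$. The complement of the coordinate neighborhood is at distance at least a constant multiple of $\lambda$ from $\lambda E$. Since the mass of $\pi$ grows polynomially, its contribution to the posterior integrals is $O(e^{-c\lambda^2})$ for some $c>0$. Dominated convergence inside the neighborhood gives
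$$\hat\theta(\lambda E+z)-\lambda E\to z_{\mathcal T}+\hat\theta^{\pi_0}(z_{\mathcal N}),$$
where the subscripts denote orthogonal projections. By Fatou's lemma and Lemma 2, the lower limit of the risk is at least $\dim\mathcal T+\dim\mathcal N-\alpha=D-\alpha$. □

For $n\times n\times n$ tensors, the bound exceeds $n^2$, whereas (3) is $O(n)$ at rank one. For $n\times m$ matrices with $m\ge2$, Theorem 1 covers $\pi_{\rm SVS}$ and both products of Matsuda and Komaki (2017), whenever they are locally integrable. Their maximum risk over rank-one matrices is at least $n+m^2-1$.

## 4 Shrinkage toward minimal varieties

Let $V_i$, $i\in\mathcal I$, be a finite family of minimal varieties in $\mathbb R^D$, with dimensions $k_i\le D-3$, densities $\Theta_i$ and surface measures $\nu_i$. Choose numbers $L_i\ge0$ and $c_i$ such that
$$\sum_ie^{-L_i}\le1,\qquad c_i\ge3k_i+5\log\Theta_i+5L_i.\tag{7}$$
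For $0<\rho\le\infty$, define
$$\pi_\rho(\theta)=\int\|\theta-A\|^{2-D}h_\rho(A)\,\nu(\mathrm dA),\tag{8}$$
where
$$\nu=\sum_ie^{-c_i}(2\pi)^{-k_i/2}\nu_i,\qquad h_\rho(A)=\left(1+\frac{\|A\|}{\rho}\right)^{2-D},\qquad h_\infty=1.$$
Hierarchically, $\theta$ is a point $A$ on one of the varieties plus isotropic normal noise, with a flat prior on the noise variance. The factor $h_\rho$ is an additional scalar shrinkage in the spirit of Matsuda and Komaki (2017). Applied to the center $A$, it secures admissibility and preserves superharmonicity. Put
$$\mathcal B(\theta)=\min_i\{8\operatorname{dist}(\theta,V_i)^2+18c_i\}+170 .$$

**Theorem 2.** *There is $\rho_0<\infty$, depending only on the varieties and the $c_i$, such that the following hold for all $\rho\in[\rho_0,\infty]$ and all $\theta$.*

*(i) $R(\theta,\pi_\rho)<D$ and $R(\theta,\pi_\rho)\le\mathcal B(\theta)$. If $\rho<\infty$, the generalized Bayes estimator is admissible.*

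*(ii) For every $N\ge1$, $R_{\rm KL}(\theta,\pi_\rho)<(D/2)\log(1+1/N)$ and $R_{\rm KL}(\theta,\pi_\rho)\le\mathcal B(\theta)/(2N)$.*

*Proof.* Throughout, $\tau\in[1/2,1]$. Constants $C$ may depend on the varieties and the $c_i$, but not on $y$, $\tau$ or $\rho$.

*Step 1: minimaxity and admissibility.* Up to a constant factor, the marginal density is
$$m_{\rho,\tau}(y)=\int\psi_\tau(y-A)h_\rho(A)\,\nu(\mathrm dA),\qquad \psi_\tau(z)=\int_\tau^\infty v^{-D/2}e^{-\|z\|^2/(2v)}\,\mathrm dv .$$
The kernel satisfies $\Delta\psi_\tau<0$, and
$$C^{-1}\le(1+\|z\|)^{D-2}\psi_\tau(z)\le C,\qquad \|\nabla\psi_\tau(z)\|\le C(1+\|z\|)^{1-D}.\tag{9}$$
The upper bound in (6), with $t=a^2$, shows that every ball of radius $a\ge1$ satisfies
$$\nu(\{A:\|A-y\|\le a\})\le Ca^{D-3}.\tag{10}$$
Hence $m_{\rho,\tau}$ is finite and strictly superharmonic. Writing $\delta(y)$ for the distance from $y$ to $\bigcup_iV_i$, we also obtain from (9)
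$$\|\nabla\log m_{\rho,\tau}(y)\|\le\frac{C}{1+\delta(y)}.\tag{11}$$
Lemma 1(i) gives $R_\tau(\theta,\pi_\rho)<D\tau$.

If $\rho<\infty$, then $h_\rho\nu$ is finite by (10). The function $m_{\rho,1}$ is then the Newtonian potential of a finite measure, namely a multiple of the Gaussian convolution of $h_\rho\nu$. By Newton's theorem, its average over $\|y\|=r$ is $O(r^{2-D})$. Lemma 1(ii) gives admissibility.

*Step 2: the oracle inequality for $\rho=\infty$ and $\tau=1$.* We prove
$$R(\theta,\pi_\infty)\le8\operatorname{dist}(\theta,V_i)^2+16c_i+165\qquad(i\in\mathcal I).\tag{12}$$
Write $Y=\theta+Z$, $u=A-\theta$, $b=1/v$ and $x=1-b$. The posterior of $(b,A)$ is proportional to $W(b,A)\,\mathrm db\,\nu(\mathrm dA)$ on $0<b<1$, where
$$W(b,A)=b^{D/2-2}\exp\left\{\frac{x\|Z\|^2}{2}+b\left(\langle Z,u\rangle-\frac{\|u\|^2}{2}\right)\right\}.$$
The error $\hat\theta-\theta$ is the posterior mean of $xZ+bu$. With $Q=x^2\|Z\|^2+b\|u\|^2$, we have $\|xZ+bu\|^2\le2Q$. Jensen's inequality gives
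$$\|\hat\theta-\theta\|^2\le16\log\frac{J_1}{J_0},\qquad J_0=\iint W\,\mathrm db\,\mathrm d\nu,\quad J_1=\iint We^{Q/8}\,\mathrm db\,\mathrm d\nu.\tag{13}$$

To bound $J_0$ from below, let $A_*$ be a point of $V_i$ nearest to $\theta$. By (6),
$$(2\pi)^{-k_i/2}\int e^{-b\|Y-A\|^2/2}\,\nu_i(\mathrm dA)=b^{-k_i/2}F_i(Y,1/b)\ge e^{-b\|Y-A_*\|^2/2}.$$
Thus $J_0\ge e^{-c_i}\int_{1-\eta}^1W(b,A_*)\,\mathrm db$, where $\eta=D^{-1/2}$. Apply Jensen's inequality to the uniform distribution on $[1-\eta,1]$ and take expectations. Since $b^{-2}\ge1$ and $\log(1-x)+x\ge-x^2$ for $0\le x\le3^{-1/2}$, we get
$$\mathrm E\log J_0\ge-c_i-\frac12\operatorname{dist}(\theta,V_i)^2-\frac16-\frac12\log D.\tag{14}$$

To bound $J_1$, put $T_j=\sup_{A\in V_j}(\langle Z,u\rangle-\|u\|^2/4)$ for $j\in\mathcal I$. Completing the square and using the lower bound in (6) gives
$$e^{T_j/4}\le e^{\|Z\|^2/4}F_j(\theta+2Z,8)=(16\pi)^{-k_j/2}\int e^{\langle Z,u\rangle/4-\|u\|^2/16}\,\nu_j(\mathrm dA).$$
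Taking expectations and using the upper bound in (6) gives
$$\mathrm Ee^{T_j/4}\le2^{k_j/2}F_j(\theta,16)\le2^{k_j/2}\Theta_j .$$
Let $\beta_j=2k_j\log2+4\log\Theta_j+4L_j$ and $T=\max\{0,\max_j(T_j-\beta_j)\}$. Then $\mathrm Ee^{T/4}\le2$, so $\mathrm ET\le4\log2$.

For $A\in V_j$,
$$b\left(\langle Z,u\rangle-\frac{\|u\|^2}2\right)+\frac{b\|u\|^2}8\le T+\beta_j-\frac{b\|u\|^2}8 .$$
Also, (6) gives $(2\pi)^{-k_j/2}\int e^{-b\|u\|^2/8}\,\mathrm d\nu_j\le(4/b)^{k_j/2}\Theta_j$. Therefore
$$J_1\le e^T\sum_je^{\beta_j-c_j}2^{k_j}\Theta_j\int_0^1b^{-1/2}\,b^{(D-k_j-3)/2}e^{\|Z\|^2(x/2+x^2/8)}\,\mathrm db .$$
Put $\xi=\|Z\|^2-D$. Since $D-k_j-3\ge0$ and $\log b\le-x-x^2/2$,
$$\begin{aligned}\frac{D-k_j-3}{2}\log b+\|Z\|^2\left(\frac x2+\frac{x^2}8\right)&\le\frac{3(k_j+3)}4-\frac{Dx^2}8+\frac58|\xi|x\\&\le\frac{3(k_j+3)}4-\frac{Dx^2}{16}+\frac{25\xi^2}{16D}.\end{aligned}$$
The functions $b^{-1/2}$ and $e^{-Dx^2/16}$ are oppositely monotone in $b$. By Chebyshev's integral inequality, the integral of their product over $(0,1)$ is at most $4\sqrt{\pi/D}$. Since $3\log2+3/4<3$, condition (7) gives $\sum_je^{\beta_j-c_j+3k_j/4}2^{k_j}\Theta_j\le1$. Using $\mathrm E\xi^2=2D$, we conclude that
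$$\mathrm E\log J_1\le4\log2+\frac94+\frac{25}8+\log(4\sqrt\pi)-\frac12\log D<10.11-\frac12\log D.\tag{15}$$
Now (13), (14) and (15) imply (12).

*Step 3: other noise levels.* Dividing $Y$ and $\theta$ by $\sqrt\tau$ replaces $V_i$ by $V_i/\sqrt\tau$, which has the same density. It replaces $c_i$ by $c_i+(k_i/2)\log(1/\tau)$, which lies in $[c_i,9c_i/8]$. Hence (12) gives
$$R_\tau(\theta,\pi_\infty)\le\mathcal B(\theta)-5.\tag{16}$$

*Step 4: finite $\rho$.* For $\rho\ge3$, we claim that
$$\sup_y\int(1+\|y-A\|)^{2-D}\left|\frac{h_\rho(A)}{h_\rho(y)}-1\right|\nu(\mathrm dA)\le\frac{C\log\rho}{\rho}.\tag{17}$$
Put $a=\rho+\|y\|$. On $\|A-y\|\le a/2$, the absolute value is at most $C\|A-y\|/a$. Summing (10) over dyadic shells bounds this part of the integral by $C(\log a)/a$. On the complement, bound the absolute value by $1+a^{D-2}(\rho+\|A\|)^{2-D}$. Again by (10), this part is at most
$$\frac Ca+C\int(\rho+\|A\|)^{2-D}\,\nu(\mathrm dA)\le\frac C\rho .$$
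This proves (17).

By (9) and (17), $m_{\rho,\tau}/h_\rho\to m_{\infty,\tau}$ and $(\nabla m_{\rho,\tau})/h_\rho\to\nabla m_{\infty,\tau}$ as $\rho\to\infty$, uniformly in $y$ and $\tau$. The lower bounds in (6) and (9) give $m_{\infty,\tau}(y)\ge C^{-1}(1+\delta(y))^{2-D}$. Thus the logarithmic gradients converge uniformly on each set $\{\delta(y)\le K\}$. Outside this set, both are at most $C/K$ by (11). The estimators therefore converge uniformly in $y$ and $\tau$.

Since $R_\tau(\theta,\pi_\infty)<D$, the risks also converge uniformly in $\theta$ and $\tau$. By (16), we have $R_\tau(\theta,\pi_\rho)\le\mathcal B(\theta)$ for all sufficiently large $\rho$. Together with Step 1, this proves (i). Substituting both bounds on $R_\tau$ into (4) proves (ii). □

## 5 Shrinkage priors for tensors

We now verify that low-rank tensor models are minimal varieties whose log density is controlled by their dimension, and then apply Theorem 2.

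### 5.1 Surface measure of low-rank tensors

Fix a basis of each $\mathbb R^{n_j}$. These are the standard bases except in Section 5.3, and they need not be orthonormal. For a nonempty set $S_j\subset\{1,\dots,n_j\}$ of size $s_j$, let $E_j$ be the span of the corresponding basis vectors. We call $(S,r)$ *feasible* if $1\le r_j\le s_j$ and $r_j\le\prod_{l\ne j}r_l$ for every $j$. The support and multilinear rank of any nonzero tensor are feasible. Define
$$V_{S,r}=\{A\in E_1\otimes\cdots\otimes E_d:\operatorname{rank}A_{(j)}\le r_j\text{ for all }j\}.$$
Each point of $V_{S,r}$ is a core $G\in U_1\otimes\cdots\otimes U_d$, where $U_j$ is an $r_j$-dimensional subspace of $E_j$. Let $\Gamma_j(G)$ be the $r_j\times r_j$ matrix $G_{(j)}G_{(j)}^\top$, computed in orthonormal bases of these subspaces.

The mean curvature of these manifolds is known to vanish. See Bordemann, Choe and Hoppe (2021) for matrices and Heaton, Kozhasov and Venturello (2023) for tensors. We also need (5) across the singular set and a bound on the density, so we give a complete proof.

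**Lemma 4.** *For feasible $(S,r)$, the set $V_{S,r}$ is a minimal variety of dimension $k=k(s,r)$. Its surface measure is*
$$\prod_j\det\Gamma_j(G)^{(s_j-r_j)/2}\ \mathrm dG\,\mathrm dU_1\cdots\mathrm dU_d,\tag{18}$$
*where $\mathrm dG$ is Lebesgue measure and $\mathrm dU_j$ is the Riemannian volume of the Grassmannian. Its density satisfies $\log\Theta\le(k/2)\log(ed)$.*

*Proof.* Put $p_j=s_j-r_j$. Let $\mathcal M\subset V_{S,r}$ consist of the tensors whose $j$th rank is exactly $r_j$ whenever $p_j>0$. By feasibility, no $\det\Gamma_j$ vanishes identically, so $\mathcal M$ is dense in $V_{S,r}$. On $\mathcal M$, the subspaces $U_j$ are determined smoothly by the tensor, and the parametrization by $(U_1,\dots,U_d,G)$ is an embedding.

The tangent space is the orthogonal sum of $U_1\otimes\cdots\otimes U_d$ and $d$ further spaces. The $j$th of these consists of the tensors obtained by applying a linear map $H:U_j\to E_j\cap U_j^\perp$ to mode $j$ of $G$. Such a tensor has squared norm $\operatorname{tr}(H\Gamma_jH^\top)$, whereas the Grassmannian metric is $\operatorname{tr}(HH^\top)$. This gives the dimension and (18).

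Fix $A\in\mathcal M$. Reflection in $U_j$, applied to mode $j$, is an isometry that preserves $\mathcal M$ and fixes $A$. It therefore fixes the mean curvature vector at $A$. A vector fixed by all $d$ reflections lies in $U_1\otimes\cdots\otimes U_d$, which is tangent. Since the mean curvature vector is normal, it is zero. Consequently, (5) holds for fields whose support meets $V_{S,r}$ in a compact subset of $\mathcal M$.

To remove this restriction, let $\zeta(A)$ be the product, over $j$ with $p_j>0$, of the Euclidean norms of the vectors of $r_j\times r_j$ minors of $A_{(j)}$. This function is locally Lipschitz, and smooth where it is positive. On $V_{S,r}$ it equals $\prod_{p_j>0}\det\Gamma_j^{1/2}$, so it is positive exactly on $\mathcal M$. Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and apply (5) to $\chi(\zeta/\varepsilon)\mathcal X$.

The gradient of the cutoff is $O(1/\varepsilon)$ and is supported where $\zeta\le2\varepsilon$. There, the density in (18) is $O(\varepsilon)$ on bounded sets. The term containing this gradient is therefore at most a constant times the Lebesgue measure of a set $\{\|G\|\le C,\ \zeta(G)\le2\varepsilon\}$, which tends to zero with $\varepsilon$. This proves (5).

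Finally, $V_{S,r}$ is a cone, so $\Theta=F(0,1)$. Put $g_j=r_jp_j$ and $g=\sum_jg_j$. By (18),
$$\Theta=\mathrm E\Big[\prod_j\det\Gamma_j(G)^{p_j/2}\Big]\prod_jv_j,\qquad v_j=(2\pi)^{-g_j/2}\int\mathrm dU_j,$$
where $G$ is a standard normal core. To evaluate $v_j$, apply the same formula to the linear space of $s_j\times r_j$ matrices, whose density is one. Bartlett's decomposition and Stirling's lower bound for the gamma function give, for $p_j>0$,
$$v_j^{-1}=\prod_{i=1}^{r_j}\mathrm E\chi_i^{p_j}\ge(\mathrm E\chi_1^{p_j})^{r_j}\ge(p_j/e)^{g_j/2},$$
where $\chi_i$ has the chi distribution with $i$ degrees of freedom. The arithmetic–geometric mean inequality gives $\det\Gamma_j\le(\|G\|^2/r_j)^{r_j}$. Since $G$ has $k-g$ entries,
$$\mathrm E\|G\|^g=2^{g/2}\frac{\Gamma(k/2)}{\Gamma((k-g)/2)}\le k^{g/2}.$$
Combining these bounds and using concavity, with $0\log(1/0)=0$, we obtain
$$\log\Theta\le\frac12\sum_jg_j\log\frac{ek}{g_j}\le\frac g2\log\frac{edk}{g}\le\frac k2\log(ed).\qquad\square$$

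### 5.2 Adaptation to rank and sparsity

Consider the family consisting of $\{0\}$ and all feasible $V_{S,r}$ with $k(s,r)\le D-3$. Take
$$c_0=10,\qquad c_{S,r}=5k(s,r)\log(ed)+10\,\ell(s).$$
Let $\pi_{\rm T}$ be the prior (8) for this family, with a finite $\rho\ge\rho_0$. By (18), the determinants now act on the core with nonnegative exponents, and the shrinkage comes from the Stein kernel. Define
$$\mathcal B_{\rm T}(\theta)=\min_{(S,r)\ \text{feasible}}\big\{8\operatorname{dist}(\theta,V_{S,r})^2+90\,k(s,r)\log(ed)+180\,\ell(s)\big\}+170.$$

**Theorem 3.** *Let $d\ge2$ and $D\ge3$.*

*(i) The generalized Bayes estimator under $\pi_{\rm T}$ is admissible. For every $\theta$, its risk is less than $D$ and at most $\min\{\mathcal B_{\rm T}(\theta),\,8\|\theta\|^2+350\}$.*

*(ii) For every $N\ge1$, the Bayesian predictive density under $\pi_{\rm T}$ is minimax, and $R_{\rm KL}(\theta,\pi_{\rm T})\le\mathcal B_{\rm T}(\theta)/(2N)$ for every $\theta$.*

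*(iii) Take the standard bases. For feasible $(s,r)$, let $\mathcal C(s,r)$ be the union of the $V_{S,r}$ over all $S$ with $|S_j|=s_j$. There is a constant $C_d$ depending only on $d$ such that, for all $(s,r)$,*
$$\sup_{\theta\in\mathcal C(s,r)}R(\theta,\pi_{\rm T})\le C_d\inf_{\hat\theta}\sup_{\theta\in\mathcal C(s,r)}\mathrm E_\theta\|\hat\theta-\theta\|^2 .$$

*Proof.* Put $L_0=2$ and $L_{S,r}=2\ell(s)$. In mode $j$ there are at most $(en_j/s_j)^{s_j}$ supports of size $s_j$, and at most $s_j$ ranks for each. Hence
$$\sum_ie^{-L_i}\le e^{-2}+\Big(\sum_{t\ge1}te^{-t}\Big)^d\le e^{-2}+\frac{e^2}{(e-1)^4}<1 .$$
By Lemma 4 and $3\le(5/2)\log(ed)$, condition (7) holds. Theorem 2 gives (i) and (ii), with the minimum in $\mathcal B_{\rm T}$ restricted to $k\le D-3$. For the remaining pairs $(S,r)$, we have $D\le k+2$, and the bounds follow from $R<D$ and $R_{\rm KL}<D/(2N)$.

For (iii), fixing the $U_j$ shows that $\mathcal C(s,r)$ contains a linear space of dimension $\prod_jr_j$. Fixing a core of full multilinear rank and all factor matrices except the $j$th shows that it contains a linear space of dimension $s_jr_j$. The minimax risk is therefore at least $k(s,r)/(d+1)$.

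The class also contains every tensor supported on one fixed mode-$j$ fiber with at most $s_j$ nonzero entries. The minimax risk for $s_j$-sparse normal means in $\mathbb R^{n_j}$ is at least an absolute constant times $s_j\log(en_j/s_j)$ (Birgé and Massart, 2001). Thus the minimax risk over $\mathcal C(s,r)$ is at least a constant times $\ell(s)/d$. Comparing these two lower bounds with (i) proves (iii). □

The numerical constants have not been optimized. We do not claim that $\pi_{\rm T}$ dominates $\pi_{\rm SVS}$ pointwise, nor that its posterior mean can be computed efficiently. The hardness results of Zhang and Xia (2018) suggest that for $d\ge3$ no polynomial-time estimator satisfies (3) in general.

### 5.3 Application to multivariate linear regression

Let $Y\sim\mathrm N_{n,q}(XB,I_n,\Sigma)$, where the $n\times p$ design $X$ has rank $p$, the covariance $\Sigma$ is known and positive definite, and $pq\ge3$. We use the invariant loss $\operatorname{tr}\{(\hat B-B)\Sigma^{-1}(\hat B-B)^\top X^\top X\}$.

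Nonzero rows of $B$ correspond to relevant predictors, and nonzero columns to relevant responses (Chen, Chan and Stenseth, 2012). The priors of Matsuda and Komaki (2017) shrink columns when $p>q+1$ and $\Sigma$ is diagonal, and rows when $q>p+1$ and $X^\top X$ is diagonal. Theorem 3 treats both together without these restrictions.

**Corollary 1.** *There is a prior, depending only on $X$ and $\Sigma$, whose generalized Bayes estimator of $B$ is admissible and dominates least squares. Whenever $B$ has rank $r\ge1$, $s$ nonzero rows and $t$ nonzero columns, its risk is at most*
$$180\left\{r(s+t-r)+s\log\frac{ep}{s}+t\log\frac{eq}{t}+1\right\}.$$

*Proof.* The sufficient statistic $(X^\top X)^{-1/2}X^\top Y\Sigma^{-1/2}$ has independent unit-variance entries and mean $\theta=(X^\top X)^{1/2}B\Sigma^{-1/2}$. The loss becomes $\|\hat\theta-\theta\|^2$. In Section 5.1, take the columns of $(X^\top X)^{1/2}$ and of $\Sigma^{-1/2}$ as the two bases. Then $\theta\in V_{S,(r,r)}$, where $S$ records the nonzero rows and columns of $B$, and $k=r(s+t-r)$. The result follows from Theorem 3(i) and $90\log(2e)<180$. □
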